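# Fisher information bounds for quantum sampling: the exact value of a warm start

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of quantum queries needed to sample from a $\beta$-log-smooth, possibly non-log-concave distribution up to relative Fisher information $\varepsilon^2$, given a known initialization at KL divergence $K_0$ from the target. We prove upper and lower bounds of the form
$$\min\Big\{\frac{e^{K_0/2}\sqrt\beta}{\varepsilon},\ \frac{\beta K_0}{\varepsilon^2}\Big\}.$$
The first term is attained by a new quantum algorithm that needs no isoperimetry, and the second by a known classical algorithm, both with a polynomial factor in the dimension. The lower bound holds, up to logarithms, in dimension $O(K_0+\log(\beta/\varepsilon^2))$. Thus the quantum advantage is quadratic for bounded $K_0$, decays like $e^{-K_0/2}$, and disappears at $K_0=\log(\beta/\varepsilon^2)$. Under a log-Sobolev inequality with condition number $\kappa$, the same methods show that sampling from an $M$-warm start takes $\widetilde\Theta(\min\{\sqrt{M\kappa},\kappa\})$ quantum queries in logarithmic dimension.

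**Keywords:** compressed oracle, Fisher information, non-log-concave sampling, quantum query complexity, warm start

## 1 Introduction

How good must an initialization be before a quantum computer can speed up sampling? A lazy reversible Markov chain with spectral gap $\delta$, started from a law $\mu_0\le M\pi$, mixes in $O(\delta^{-1}\log M)$ steps. A quantum walk started from the state $\sqrt{\mu_0}$ takes $\widetilde O(\sqrt{M/\delta})$ steps (Szegedy, 2004; Magniez et al., 2011). It gains a square root in the gap and loses an exponential in the quality of the start. Quantum samplers for continuous targets inherit this trade-off, and typically either assume a warm start or build one by annealing (Childs et al., 2022; Ozgul et al., 2024; Leng et al., 2025). The question of avoiding the loss goes back at least to Richter (2007). Even a better power of $M$ would widen the range in which quantum methods win.

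The framework of Balasubramanian et al. (2022) lets one pose this question with no assumption beyond smoothness. The task is to output a sample from a law $\mu$ with relative Fisher information $\mathsf{FI}(\mu\|\pi)\le\varepsilon^2$, given $\mathsf{KL}(\mu_0\|\pi)\le K_0$. Chewi, Gerber, Lee and Lu (2023) proved that classical algorithms need $(\beta/\varepsilon^2)^{1-o(1)}$ queries in logarithmic dimension, even when $K_0=1$. They also found a trade-off between accuracy and initialization: beating polynomial dependence on $1/\varepsilon$ forces exponential dependence on the initial log-density ratio. Chewi and Wibisono (2026) gave a classical algorithm of cost $\widetilde O(\sqrt d\,\beta K_0/\varepsilon^2)$, and Chen et al. (2026) improved its dependence on the dimension.

The hard instance of Chewi et al. (2023) is an unstructured search for a hidden bump, which Grover's algorithm solves quadratically faster. On the other hand, finding stationary points in high-dimensional optimization admits no quantum speedup (Zhang and Li, 2023). We show that sampling exhibits both behaviours, and we find the curve that joins them.

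**Our contributions.** The first result is an algorithm.

**Theorem 1 (upper bound, informal).** *For every $\beta$-log-smooth target, a quantum algorithm reaches $\mathsf{FI}\le\varepsilon^2$ with $\widetilde O(d^{3/2}e^{K_0/2}\sqrt\beta/\varepsilon)$ queries.*

The main result says that the better of this algorithm and the classical one is optimal in $K_0$ and $\varepsilon$ jointly.

**Theorem 2 (lower bound, informal).** *In dimension $d\gtrsim K_0+\log(\beta/\varepsilon^2)$, every quantum algorithm needs $\widetilde\Omega(\min\{e^{K_0/2}\sqrt\beta/\varepsilon,\ \beta K_0/\varepsilon^2\})$ queries. This holds even if $\mu_0$ is a known Gaussian with $\mu_0\le e^{K_0}\pi$.*

These results have several consequences.

- **A quadratic separation under smoothness alone.** For $K_0=1$ and $d\asymp\log(1/\varepsilon)$, the quantum complexity is $\varepsilon^{-1+o(1)}$, while the classical complexity is $\varepsilon^{-2+o(1)}$.
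- **The factor $\sqrt M$ is optimal wherever it matters.** Under a log-Sobolev inequality, Zhou and Suzuki (2026) proved a classical lower bound of $\Omega(\kappa)$ from a known constant-warm start. Theorem 7 gives the quantum complexity at every warmness. No algorithm improves polynomially on $\sqrt{M\kappa}$ for any $M\le\kappa$.
- **Classical warm samples cannot replace coherent overlap.** The lower bound of Theorem 7 persists if every query also returns a classical sample from an unknown constant-warm distribution (Remark 12).
- **Linear growth in $K_0$.** Chewi et al. (2023) asked how the complexity at small $\varepsilon$ depends on $K_0$. The second branch of Theorem 2 also applies to classical algorithms.

**Earlier ideas that we use.** Our algorithm filters singular values of a square root of a Markov generator, as Leng et al. (2025) do under a Poincaré inequality. What is new is that no gap is needed and that the guarantee is in Fisher information.

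Layered graphs with scrambled labels go back to Childs et al. (2003). We analyse ours with compressed oracles (Zhandry, 2019), in the version for permutations due to Carolan (2025), and with a commutator estimate in the spirit of Don et al. (2022). For large $K_0$ we chain independent instances as in Carmon et al. (2020), and apply the hybrid argument of Bennett et al. (1997) as in Garg et al. (2021).

## 2 Notation and setting

**Notation.** We identify measures with their densities. The letters $c,C$ denote positive universal constants, which may change between occurrences. A density $\pi\propto e^{-V}$ on $\mathbb R^d$ is *$\beta$-log-smooth* if $V\in C^2$ and $\|\nabla^2V\|\le\beta$. We write
$$\mathsf{FI}(\mu\|\pi)=4\int\big|\nabla\sqrt{\mu/\pi}\big|^2\,d\pi .$$
The Poincaré and log-Sobolev constants are the best constants in $\operatorname{var}_\pi f\le C_{\rm PI}\int|\nabla f|^2d\pi$ and $\mathsf{KL}\le\frac12C_{\rm LSI}\,\mathsf{FI}$. We have $C_{\rm PI}\le C_{\rm LSI}$ and
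$$\mathsf{TV}(\mu,\pi)^2\le1-\Big(\int\sqrt{\mu\pi}\Big)^2=\operatorname{var}_\pi\sqrt{\mu/\pi}\le\tfrac14C_{\rm PI}\,\mathsf{FI}(\mu\|\pi).\tag{1}$$

**Oracle model.** The algorithm knows $\mu_0$, so it can prepare $\sqrt{\mu_0}$ for free. The classical lower bound of Chewi et al. (2023) also holds with a known $\mu_0$.

The algorithm's state lies in $L^2(\mathbb R^d,\mathfrak m;\mathcal K)$, for a $\sigma$-finite measure $\mathfrak m$ and a separable Hilbert space $\mathcal K$ of its choice. A *quantum query* is a map
$$\psi(x)\mapsto U\big(x,V(x),\nabla V(x)\big)\,\psi(x),$$
where the algorithm chooses the measurable unitary-valued function $U$. This includes bit oracles of any precision and phase oracles. Exact classical queries are also allowed, at the same cost. Between queries the algorithm may use randomness, unitaries and finite-outcome measurements that do not depend on $V$. A final measurement produces the output.

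Our hard families are finite. On such a family, once the random seed is fixed, a classical query is a special case of a quantum query followed by a measurement.

**Definition 3 (quantum query complexity).** $\mathscr Q(d,K_0,\varepsilon;\beta)$ is the least worst-case expected number of queries of an algorithm whose output law satisfies $\mathsf{FI}(\mu\|\pi)\le\varepsilon^2$ whenever $\pi$ is $\beta$-log-smooth and $\mathsf{KL}(\mu_0\|\pi)\le K_0$.

Dilating $\mathbb R^d$ shows that this quantity depends on $(\varepsilon,\beta)$ only through $\varepsilon/\sqrt\beta$. We therefore take $\beta=1$ and drop it from the notation.

## 3 Spectral filtering and the upper bound

**Theorem 4 (upper bound).** *Let $0<\varepsilon\le1$ and $L=K_0+\log(ed/\varepsilon)$. Then*
$$\mathscr Q(d,K_0,\varepsilon)\lesssim dL\sqrt{d+L}\ \frac{e^{K_0/2}}{\varepsilon}.$$

*Proof.* See Appendix A. ∎

The Fisher information is a quadratic form in $\sqrt\mu$ that vanishes at $\sqrt\pi$. It is therefore enough to reach any state of low energy, and this requires no spectral gap. Since the form is unbounded, we filter with the bounded form of a Metropolis chain instead. One smoothing step, corrected by rejection, then turns low energy into low Fisher information.

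For comparison, Corollary 1 of Chewi and Wibisono (2026) gives, for $K_0\ge1$ and $\varepsilon\le1$, the classical bound
$$\mathscr Q(d,K_0,\varepsilon)\lesssim\frac{dK_0\log(d+K_0)}{\varepsilon^2}.\tag{2}$$
Appendix A.3 explains why the proximal oracle in their statement is not needed.

## 4 Maze construction and the lower bound

**Theorem 5 (lower bound).** *Let $\varepsilon\le c$, $1\le K_0\le\exp(\varepsilon^{-1/5})$ and $d\ge C(K_0+\log(1/\varepsilon))$. Then*
$$\mathscr Q(d,K_0,\varepsilon)\gtrsim\frac1{\log^9(K_0/\varepsilon)}\,\min\Big\{\frac{e^{K_0/2}}\varepsilon,\ \frac{K_0}{\varepsilon^2}\Big\}.$$
*The hard instances share one Gaussian initialization, and it satisfies $\mu_0\le e^{K_0}\pi$.*

*Proof.* See Appendix B. ∎

We sketch the construction, writing $M=e^{K_0}$ and $n\approx1/\varepsilon$. The target lives mostly on tubes around the edges of a hidden graph, which we call the maze. The maze is a cycle of $4n$ expanders, so diffusion crosses it in time about $n^2$. The labels conceal whether an edge between two layers leads up or down.

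The initial Gaussian carries a fraction $1/M$ of the mass and is joined to the maze at public entrances. For it to drain in time $n^2$, the entrances need only make up a fraction $\theta=1/(Mn^2)$ of the maze.

The up and down signs along a tree of explored edges can be absorbed into the labels. To learn anything about them, an algorithm must close a loop or connect two entrances. The maze is so large that the first is out of reach, and the second is a search costing $\theta^{-1/2}=n\sqrt M$ queries. With fewer queries, the height of each vertex reached behaves like a random walk, and crossing takes about $n^2$ steps. We use a large maze with many entrances because, with a single entrance, an algorithm could gain by tabulating a neighbourhood of it, as in Apers (2019).

Theorems 4 and 5 and the bound (2) determine the whole transition.

**Corollary 6 (the optimal exponent).** *Fix $\lambda\ge0$. Let $K_0=1+\lambda\log(1/\varepsilon^2)$ and $C(1+\lambda)\log(1/\varepsilon)\le d\le\operatorname{polylog}(1/\varepsilon)$. Then, as $\varepsilon\to0$,*
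$$\mathscr Q(d,K_0,\varepsilon)=\widetilde\Theta\big(\varepsilon^{-\min\{1+\lambda,\,2\}}\big).$$

The maze has good isoperimetry, so it also gives a result in total variation.

**Theorem 7 (warm starts under a log-Sobolev inequality).** *Let $\kappa\ge C$, $M\ge2$ and $d\ge C\log\kappa$. Consider sampling to total variation error $1/10$ from a $\beta$-log-smooth $\pi$ with $\beta C_{\rm LSI}\le\kappa$, given a known $\mu_0\le M\pi$. This requires*
$$\Omega\big(\min\{\sqrt{M\kappa},\kappa\}/\log^{13}\kappa\big)$$
*quantum queries, and $d^{3/2}\min\{\sqrt{M\kappa},\kappa\}\operatorname{polylog}(d\kappa M)$ queries suffice.*

*Proof.* For the upper bound, combine (1) with Theorem 4 and (2), taking $K_0=\log M$ (or $1$ if this is larger) and $\varepsilon^2=\beta/(25\kappa)$. For the lower bound, see Appendix B.1. ∎

## 5 Conclusion

In polylogarithmic dimension, our bounds determine up to logarithms how the quantum speedup for non-log-concave sampling depends on the initialization. They do not determine the dependence on the dimension, and we have not tried to optimize the factor $d^{3/2}$. When $K_0$ is much larger than $\log(1/\varepsilon)$, the lower bound uses $d\gtrsim K_0$, so a polynomial gap in $d$ remains there too. It would also be interesting to know the corresponding trade-off for log-concave targets.

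## Appendix A. Proofs for the upper bound

Smoothness gives $\pi(x-z)\ge\pi(x)\exp(\langle\nabla V(x),z\rangle-|z|^2/2)$. Integrating in $x$ yields $\mathbb E_\pi e^{\langle\nabla V,z\rangle}\le e^{|z|^2/2}$. Averaging over $z\sim\mathcal N(0,I/2)$, we obtain
$$\mathbb E_\pi e^{|\nabla V|^2/4}\le2^{d/2}.\tag{3}$$
Let $G\ge1$ and $\Omega=\{|\nabla V|\le G\}$. If $|x-y|\le1/G$ and one of $x,y$ lies in $\Omega$, then
$$|V(x)-V(y)|\le3/2.\tag{4}$$

Let $\upsilon$ be the uniform density on the centred ball of radius $1/G$. Define the probability densities
$$\varphi(\xi)=\tfrac{(d+2)(d+4)}8\,(1-G^2|\xi|^2)^2\,\upsilon(\xi),\qquad q=\tfrac12(\varphi+\upsilon).$$
Then $\varphi\in C^1$ and $|\nabla\varphi|^2/\varphi\le30d^2G^2\upsilon$. Define $A:L^2(\mathbb R^d)\to L^2(\mathbb R^{2d})$ by
$$A\psi(x,\xi)=\sqrt{q(\xi)\min\{\pi(x),\pi(x+\xi)\}}\ \Big(\frac{\psi}{\sqrt\pi}(x)-\frac{\psi}{\sqrt\pi}(x+\xi)\Big).$$
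We have $A\sqrt\pi=0$. Also $A=A_1-SA_1$, where $S$ is the unitary induced by $(x,\xi)\mapsto(x+\xi,-\xi)$ and $A_1$ is the contraction
$$A_1\psi(x,\xi)=\sqrt{q(\xi)}\,\min\{1,e^{(V(x)-V(x+\xi))/2}\}\,\psi(x).$$
In particular, $\|A\|\le2$.

### A.1 Post-processing lemma

**Lemma 8 (Fisher information from low energy).** *Let $\psi$ be a unit vector with $\|A\psi\|\le\delta$ and $\|1_{\Omega^c}\psi\|\le\delta$, where $\delta\le1/2$. Draw $Y\sim|\psi|^2$ and $\xi\sim\varphi$ independently, and set $X=Y+\xi$. Accept $X$ with probability $1_\Omega(Y)e^{V(Y)-V(X)-3}$. Then acceptance has probability at least $c$, and the law $\mu$ of an accepted point satisfies $\mathsf{FI}(\mu\|\pi)\lesssim d^2G^2\delta^2$.*

*Proof.* The first claim follows from (4). Put $u=1_\Omega|\psi|/\sqrt\pi$ and $F=\varphi*u^2$. Accepted points have the sub-probability density $e^{-3}\pi F$, so $\mathsf{FI}(\mu\|\pi)\lesssim\int|\nabla F|^2/F\,d\pi$.

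Fix $x$ and let $m=(\varphi*u)(x)$, so that $m^2\le F(x)$. Since $\int\nabla\varphi=0$, Cauchy–Schwarz gives
$$|\nabla F(x)|^2=\Big|\int\nabla\varphi(\xi)\,\big(u(x-\xi)^2-m^2\big)\,d\xi\Big|^2\le4F(x)\cdot30d^2G^2\int\big(u(x-\xi)-m\big)^2\upsilon(\xi)\,d\xi .$$
Let $\Delta(x)=\int(u(x+\xi)-u(x))^2q(\xi)\,d\xi$. Adding and subtracting $u(x)$ and applying Jensen's inequality to $m-u(x)$ bounds the last integral by $4\Delta(x)$.

The integrand of $\Delta$ vanishes unless $x$ or $x+\xi$ lies in $\Omega$. Hence, by (4),
$$\int\Delta\,d\pi\le e^{3/2}\|A(1_\Omega|\psi|)\|^2\le e^{3/2}\|A(1_\Omega\psi)\|^2\le e^{3/2}(3\delta)^2.\qquad∎$$

The acceptance step takes $O(1)$ queries and does not require measuring $Y$. Read $v=\lfloor V(Y)\rfloor$, and toss two coins with biases $1_\Omega(Y)e^{V(Y)-v-1}$ and $\min\{1,e^{v-V(X)-2}\}$.

### A.2 Proof of Theorem 4

By Jensen's inequality, $\langle\sqrt{\mu_0},\sqrt\pi\rangle\ge a:=e^{-K_0/2}$. Choose
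$$G^2=C_1(d+L),\qquad\eta=\frac{c_1\varepsilon^2}{d^2G^2},\qquad\ell=\Big\lceil\eta^{-1/2}\log\frac4{a\sqrt\eta}\Big\rceil,\qquad\zeta=\frac a{16\ell^2},$$
where $c_1$ is a small constant and $C_1$ is then taken large. By (3), $\sqrt{\pi(\Omega^c)}\le\zeta$. Also $\zeta\le\sqrt\eta$.

Let $B\psi=\frac13(A\psi,1_{\Omega^c}\psi)$. This is the average of the three contractions $(A_1,0)$, $(-SA_1,0)$ and $(0,1_{\Omega^c})$. Replace the two values of $V$ in $A_1$ by sufficiently fine roundings. This gives a contraction $\widehat B$ with $\|\widehat B-B\|\le\zeta$, and hence $\|\widehat B\sqrt\pi\|\le2\zeta$.

The operator $\widehat B$ is a block of a unitary that costs $O(1)$ queries. Indeed, for the rounded $A_1$ one prepares $\sqrt q$, reads the two values, rotates a flag qubit and erases the values. A three-state control register then forms the average.

We use two standard tools.

1. Let $P$ be a real even polynomial with $|P|\le1$ on $[-1,1]$. Then $P(|\widehat B|)$, where $|\widehat B|=(\widehat B^*\widehat B)^{1/2}$, is a block of a unitary making $O(\deg P)$ calls to the unitary above and its inverse (Gilyén et al., 2019). This is an algebraic identity, valid in any Hilbert space.
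2. If a unitary prepares a vector $\phi$ in a flagged subspace, then amplitude amplification produces $\phi/\|\phi\|$ with $O(1/\|\phi\|)$ expected calls (Brassard et al., 2002).

With $T_\ell$ the Chebyshev polynomial, take
$$P(t)=\frac{T_\ell(1+\eta-t^2)}{T_\ell(1+\eta)},\qquad\phi=P(|\widehat B|)\sqrt{\mu_0}.$$
Then $|P|\le1$ on $[-1,1]$ and $P(0)=1$. Markov's inequality for polynomials gives $|1-P(t)|\le4\ell^2|t|$. Therefore
$$\|\phi\|\ge|\langle\phi,\sqrt\pi\rangle|\ge a-4\ell^2\cdot2\zeta=a/2 .$$
For $\eta\le t^2\le1$ we have $|P(t)|\le2e^{-\ell\sqrt\eta}\le a\sqrt\eta/2$. By the spectral theorem,
$$\|\widehat B\phi\|^2\le\eta\|\phi\|^2+a^2\eta/4\le2\eta\|\phi\|^2 .$$
Thus $\psi=\phi/\|\phi\|$ satisfies $\|B\psi\|\le3\sqrt\eta$, and Lemma 8 applies with $\delta=9\sqrt\eta$.

Repeat the preparation and the post-processing until a point is accepted. For small $c_1$ the output has $\mathsf{FI}\le\varepsilon^2$. The expected cost is $O(\ell/a)$, which is the stated bound. ∎

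### A.3 The classical bound (2)

Corollary 1 of Chewi and Wibisono (2026) uses $O(dK_0/\varepsilon^2)$ steps of the proximal sampler. Each step draws exactly from the density proportional to $e^{-V_y}$, where $V_y(x)=V(x)+d|x-y|^2$.

Gradient descent finds a point with $|\nabla V_y|\le1$ in $O(\log(2+|\nabla V(y)|))$ queries. Strong convexity at this point supplies a Gaussian envelope, under which rejection sampling is exact and accepts with constant probability. The KL divergence does not increase along the chain, so (3) and the Donsker–Varadhan inequality give $\mathbb E|\nabla V(y)|^2\lesssim K_0+d$. This proves (2).

## Appendix B. Proofs for the lower bound

### B.1 Proofs of Theorems 5 and 7

The next lemma collects what we need from the construction.

**Lemma 9 (maze construction).** *Let $n\ge C$ be an integer and let $M\ge2$. There is a dimension $d_0\asymp\log(nM)$, and there are compactly supported $C^2$ probability densities $\varrho_0,\varrho_1,\varrho_2$ on $\mathbb R^{d_0}$, with the properties below. The density $\varrho_0$ is fixed, while $(\varrho_1,\varrho_2)$ is random and takes finitely many values. Write*
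$$\gamma=\mathcal N(0,d_0I),\qquad\tilde\pi_W=\gamma+\tfrac13\varrho_0+\tfrac M6\varrho_1+\tfrac W6\varrho_2,\qquad\mathsf S=\operatorname{supp}\varrho_2 .$$

**(P.1)** *(smoothness) There is $R\ge1$ such that, for $0\le W\le M^2$, both $r=\tilde\pi_W/\gamma-1$ and $r=W\varrho_2/(6\gamma)$ satisfy*
$$0\le r\le R,\qquad\|\nabla^jr\|\le Cd_0^{2j}(r+1/R)\quad(j=1,2).$$

**(P.2)** *(Poincaré inequality) For every $W\ge0$, the normalization of $\tilde\pi_W$ has Poincaré constant at most $C_\star:=Cd_0^2n^2$.*

**(P.3)** *(the set $\mathsf S$ is hard to reach) Suppose an algorithm makes at most $T$ quantum queries to the values and gradients of $\varrho_1$ and $\varrho_2$, and that $Q:=Cd_0(T+1)\le n^2$. Then its output lies in $\mathsf S$ with probability at most*
$$CQ^2\Big(\frac1{Mn^2}+e^{-n^2/(2Q)}\Big).$$

In the proofs below, unused coordinates are filled with standard Gaussian factors in both $\mu_0$ and $\pi$. This affects none of the estimates.

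*Proof of Theorem 5.* Put $\Lambda=\log(K_0/\varepsilon)$ and $n=\lfloor c/(\varepsilon\Lambda^3)\rfloor$. The hypotheses ensure that $n/\Lambda$ exceeds any prescribed constant. In both cases below we will have $d_0\lesssim\Lambda$, and the target will be $O(d_0^4)$-log-smooth. After rescaling, a valid algorithm therefore returns a law $\mu$ with
$$C_\star\,\mathsf{FI}(\mu\|\pi)\le Cd_0^6n^2\varepsilon^2\le1/25.\tag{5}$$

*One maze.* Take $W=M=\min\{e^{K_0},n^2\}$, $\pi\propto\tilde\pi_M$ and $\mu_0=\gamma$. The mass of $\tilde\pi_M$ is $(4+M)/3\le M$, so $\gamma\le M\pi$ and $\pi(\mathsf S)\ge1/6$. Smoothness follows from (P.1).

By (1) and (5), $\mathsf{TV}(\mu,\pi)\le1/10$, and hence $\mu(\mathsf S)\ge1/15$. Stop the algorithm after $30$ times its worst-case expected cost. It still reaches $\mathsf S$ with probability at least $1/30$. By (P.3), its cost is at least
$$\frac c{d_0}\min\Big\{n\sqrt M,\ \frac{n^2}{\log n}\Big\}\gtrsim\Lambda^{-8}\min\Big\{\frac{e^{K_0/2}}\varepsilon,\ \frac1{\varepsilon^2}\Big\}.\tag{6}$$
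This proves the theorem when $K_0\le C\Lambda$.

*A chain of mazes.* Now suppose $K_0>C\Lambda$. Let
$$J=\lfloor cK_0/\Lambda\rfloor\ge1,\qquad M=(nJ)^{13},\qquad W=200JM.$$
Take $J$ independent copies of the construction. For the $j$th copy, let $\mathsf S_j$ be its set $\mathsf S$, and put $r_j=\tilde\pi_W/\gamma-1$ and $\chi_j=W\varrho_2/(6\tilde\pi_W)\in[0,1]$. With $\chi_0=1$, define
$$\pi(x_1,\dots,x_J)\propto e^{-V(x)}=\prod_{j=1}^J\gamma(x_j)\,\big(1+\chi_{j-1}(x_{j-1})\,r_j(x_j)\big).$$
The dimension is $Jd_0\lesssim K_0$. The mass of $e^{-V}$ is at most $W^J\le e^{K_0}$, so $\mu_0=\gamma^{\otimes J}$ satisfies $\mu_0\le e^{K_0}\pi$.

By (P.1), $\|\nabla^i\chi_j\|\lesssim d_0^{2i}(\chi_j+1/R)$ for $i=1,2$. Since $(\chi+1/R)(r+1/R)\le\chi r+3$, each function $\log(1+\chi_{j-1}r_j)$ has Hessian of norm $O(d_0^4)$. Each $x_j$ occurs in at most two of them, so $V$ is $O(d_0^4)$-smooth.

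We first show that (5) forces the output into $\mathsf S_J$. Fix all blocks except $x_j$, and suppose that $\chi_{j-1}\ge1/2$. Let $t=r_{j+1}(x_{j+1})$, or $t=0$ if $j=J$. The conditional density of $x_j$ is proportional to a function lying between $\frac12$ and $1$ times
$$\gamma\,(1+r_j)(1+t\chi_j)=\tilde\pi_{(1+t)W}.$$
Its Poincaré constant is thus at most $2C_\star$. On $\{\chi_j<1/2\}$ we have $W\varrho_2/6\le\tilde\pi_0$, and $\tilde\pi_0$ has mass at most $M$. So this set has conditional probability at most
$$2\cdot\frac{(2+t)M}{(1+t)W/6}\le\frac{24M}W .$$
Let $f=\sqrt{\mu/\pi}$, and let $\bar f$ be its conditional mean. From $f^2\le2(f-\bar f)^2+2\bar f^2$ we get, after integrating over the other blocks,
$$\mu\{\chi_{j-1}\ge\tfrac12>\chi_j\}\le4C_\star\int|\nabla_{x_j}f|^2\,d\pi+48M/W .$$
Summing over $j$ gives $\mu\{\chi_J<1/2\}\le C_\star\mathsf{FI}(\mu\|\pi)+48JM/W<1/2$. Hence $\mu\{x_J\in\mathsf S_J\}\ge1/2$.

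Next let $\tau=\lfloor cn^2/\Lambda^2\rfloor$. By (P.3), $\tau$ queries to one copy reach its set $\mathsf S$ with probability at most $\delta=(nJ)^{-10}$. Let $V^{(j)}$ be the potential obtained by replacing $r_{j+1},\dots,r_J$ by zero. It depends only on the first $j$ copies. It agrees with $V$ on the open set where $x_i\notin\mathsf S_i$ for all $i\ge j$.

Consider any algorithm with $J\tau$ queries, with its measurements deferred. Run a modified version in which the $j$th group of $\tau$ queries is answered by $V^{(j)}$. During group $j$, the modified run has queried each copy $i\ge j$ at most $\tau$ times. Applying (P.3) conditionally on the other copies, its query register has expected weight at most $J\delta$ on the set where the two oracles can differ.

Replacing the queries one at a time, the two final states are therefore within $2J\tau\sqrt{J\delta}$ in root mean square. The modified run outputs a point with $x_J\in\mathsf S_J$ with probability at most $\delta$. So the true run does so with probability at most
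$$\big(\sqrt\delta+2J\tau\sqrt{J\delta}\big)^2<1/4 .$$
By truncation, a valid algorithm has expected cost at least $J\tau/4\gtrsim K_0/(\varepsilon^2\Lambda^9)$. ∎

*Proof of the lower bound in Theorem 7.* We may assume $M\le\kappa$. Use one maze, with $W=M$ and $n=\lfloor c\sqrt\kappa/\log^{11/2}\kappa\rfloor$. By (P.1), $|\nabla\log(\pi/\gamma)|\lesssim d_0^2$. The Gaussian log-Sobolev inequality then gives
$$\mathsf{KL}(\mu\|\pi)\le\mathsf{KL}(\mu\|\gamma)+\log M\le d_0\,\mathsf{FI}(\mu\|\pi)+Cd_0^5 .$$
A defective inequality $\mathsf{KL}\le a\,\mathsf{FI}+a'$ implies $C_{\rm LSI}\lesssim a+(1+a')C_{\rm PI}$ (Bakry et al., 2014, Proposition 5.1.3). Hence $\beta C_{\rm LSI}\le Cd_0^{11}n^2\le\kappa$. The left side of (6) was derived from $\mathsf{TV}\le1/10$ alone, and it gives the claim. ∎

It remains to prove Lemma 9.

### B.2 The construction

Let $\theta=1/(Mn^2)$. Let $N$ be the least power of $4$ that is at least $(nM)^{40}$, and put $k=\lceil70\log N\rceil$ and $[N]=\{0,\dots,N-1\}$.

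**The base graph.** Let $\mathsf V=\mathsf L\sqcup\mathsf R$ consist of two copies of $[N]\setminus\{0\}$. Draw independent uniform permutations $p_0,\dots,p_k$ of $[N]$. Join $x\in\mathsf L$ to $p_i(x)\in\mathsf R$ by an edge of colour $i$ whenever $p_i(x)\ne0$. The value $0$ is left out so that an empty oracle answer can mean "no edge".

Call the permutations *regular* if $p_i(0)\neq0$ for all $i$ and their matrices satisfy
$$\Big\|\sum_{i=1}^kP_i-\frac kN\mathbf 1\mathbf 1^{\mathsf T}\Big\|\le\frac k4 .$$
By the matrix Bernstein inequality (Tropp, 2012), this has probability at least $1-2Ne^{-k/35}-(k+1)/N\ge1/2$.

In the regular case, each colour has exactly $N-2$ edges. The entries of $\sum_{i\ge1}P_i$ are at most $k/4+k/N$, so every vertex keeps at least $3k/4-k/N$ edges of colours $1,\dots,k$. For $u:\mathsf V\to\mathbb R$ with sum zero, the adjacency form of these edges is at most $\frac k4|u|^2$. Consequently
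$$\sum_{vw\text{ of colours }1,\dots,k}(u(v)-u(w))^2\ge\frac k4\,|u|^2.\tag{7}$$

**The maze.** Draw independent uniform signs $(\sigma_x)_{x\in\mathsf L}$. The colour-$0$ edge at $x\in\mathsf L$ has increment $\sigma_x$ from left to right and $-\sigma_x$ from right to left. All other edges have increment $0$. Write $\sigma(e)$ for the increment of a directed edge $e$.

Let $H=\mathbb Z_{4n}$, $H_{\rm in}=\{0,\dots,n-1\}$ and $H_{\rm far}=\{2n,\dots,3n-1\}$. The maze has vertex set $\mathsf V\times H$. Each base edge $e$ from $v$ to $w$ gives the maze edges $(v,h)\sim(w,h+\sigma(e))$ for $h\in H$. Fix $\mathsf E\subset\mathsf L$ with $|\mathsf E|=\lceil\theta N\rceil$. The *entrances* are the vertices in $\mathsf E\times H_{\rm in}$.

**The labels.** Let $\Gamma$ be the symmetric group on $[N]$. Draw independent uniform $g_v\in\Gamma$ for $v\notin\mathsf E$, and set $g_v=\mathrm{id}$ for $v\in\mathsf E$. Draw a uniform injection $\iota:H\to[N]$, subject to $\iota(h)=h$ on $H_{\rm in}$. The vertex $(v,h)$ receives the label
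$$(v,\,g_v\iota(h))\in\mathsf V\times[N].$$
The labels of the entrances are thus deterministic. Let $s\in\Gamma$ send $\iota(h)$ to $\iota(h+1)$ for each $h$ and fix all other symbols.

**The densities.** Encode the elements $a\in\mathsf V\times[N]$ injectively by points $z_a\in\{0,4\}^{d_0/2}$, where $d_0=4\log_2N+2$. Place the vertex with label $a$ at $(z_a,z_a)$. Represent an edge with left label $a$ and right label $a'$ by the polygonal path
$$(z_a,z_a)\to(z_a,z_{a'})\to(z_{a'},z_{a'}),$$
which has length $O(\sqrt{d_0})$. Define three probability measures.

- $\lambda_1$ is the law of a uniform point on the path of a uniform maze edge.
- $\lambda_2$ is defined in the same way, using only edges with both ends in $\mathsf V\times H_{\rm far}$.
- $\lambda_0$ is the law of a uniform point on the segment from $Z$ to an independent uniform entrance. Here $Z$ has law $\gamma$ conditioned on $|Z|\le2d_0$.

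All three are supported in the ball of radius $2d_0$. Let $b$ be the probability density $c_b(1-|x|^2)_+^{d_0^2}$, and set $\varrho_j=\lambda_j*b$. In Lemma 9 the permutations are conditioned to be regular.

### B.3 Proof of Property (P.1)

We have $c_b\le e^{Cd_0\log d_0}$, because $b\ge c_b/4$ on the ball of radius $1/d_0$. For $y\in[0,1]$ and $m\ge2$, considering $y\ge1/e$ and $y<1/e$ separately shows that $y^{m-2}\le e^2(y^m+e^{-m})$. Therefore
$$\|\nabla^jb\|\lesssim d_0^{2j}\big(b+c_be^{-d_0^2}\big),\qquad j=1,2 .$$

Each function in (P.1) has the form $r=(\lambda*b)/\gamma$, where $\lambda$ has mass at most $M^2\le e^{d_0}$. It is supported in the ball of radius $3d_0$. On that ball, $\|\nabla^j(1/\gamma)\|\lesssim1/\gamma$ and $e^{d_0}c_b/\gamma\le R:=e^{Cd_0\log d_0}$. It follows that $r\le R$ and
$$\|\nabla^jr\|\lesssim d_0^{2j}\big(r+Re^{-d_0^2}\big).$$
Finally, $Re^{-d_0^2}\le1/R$ because $d_0$ is large. ∎

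### B.4 Proof of Property (P.2)

Fix a smooth test function $f$. Put $u=f*b$, $\mathcal E_j=\int|\nabla f|^2d\varrho_j$ and $\mathcal E_\gamma=\int|\nabla f|^2d\gamma$. The density $b$ is $1$-strongly log-concave, so its Poincaré constant is at most $1$. Together with Jensen's inequality, this gives, for every $m\in\mathbb R$,
$$\int|\nabla u|^2d\lambda_j\le\mathcal E_j,\qquad\int(f-m)^2d\varrho_j\le\mathcal E_j+\int(u-m)^2d\lambda_j.\tag{8}$$
Let $\bar u_h$ and $v_h$ be the mean and variance of $u$ over the vertices in layer $h$. We take $m=\bar u_{2n}$.

*The maze.* Let $(j,I)$ be $(1,H)$ or $(2,H_{\rm far})$. The layers in $I$ span $\Theta(nkN)$ edges. Let $e_j$ be the mean squared increment of $u$ over these edges. Integrating along their paths gives $e_j\lesssim d_0\mathcal E_j$. By (7),
$$\sum_{h\in I}v_h\lesssim ne_j.\tag{9}$$
Two consecutive layers are joined by $N-2$ disjoint edges. Averaging over them bounds $(\bar u_h-\bar u_{h+1})^2$ by a constant times the sum of $v_h$, $v_{h+1}$ and the mean squared increment on those edges. These bounds add up to $O(kne_j)$ over $I$. By Cauchy–Schwarz,
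$$(\bar u_h-m)^2\lesssim kn^2e_j\qquad(h\in I).\tag{10}$$
The law of the left endpoint of a uniform edge is at most a constant times the uniform law on $\mathsf V\times I$. Integrating from that endpoint along the path, and using (8)–(10) and $k\lesssim d_0$, we get
$$\int(f-m)^2d\varrho_j\lesssim d_0^2n^2\,\mathcal E_j\qquad(j=1,2).\tag{11}$$

*The entrances.* They form at least a fraction $\theta/2$ of each layer in $H_{\rm in}$. By (9) and (10), the average of $(u-m)^2$ over them is at most
$$C(\theta^{-1}+kn^2)\,e_1\lesssim d_0^2n^2M\mathcal E_1 .$$
The segments defining $\lambda_0$ have length $O(d_0)$. Integrating along them gives
$$\int(u-m)^2d\lambda_0+\mathbb E(u(Z)-m)^2\lesssim d_0^2\mathcal E_0+d_0^2n^2M\mathcal E_1.\tag{12}$$

*The Gaussian.* The event defining $Z$ has probability at least $3/4$, and $\log\gamma$ is $3$-Lipschitz on the ball of radius $3d_0$. Hence $\operatorname{law}(Z)*b\le C\gamma$, and
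$$\big(\mathbb Eu(Z)-\mathbb E_\gamma f\big)^2\lesssim\operatorname{var}_\gamma f\le d_0\mathcal E_\gamma .$$
With (8) and (12), this yields
$$\int(f-m)^2\,d(\gamma+\varrho_0)\lesssim d_0^2n^2(\mathcal E_\gamma+\mathcal E_0+M\mathcal E_1).$$
Add $M$ times (11) for $j=1$ and $W$ times (11) for $j=2$. The result is $\int(f-m)^2d\tilde\pi_W\lesssim d_0^2n^2\int|\nabla f|^2d\tilde\pi_W$. ∎

### B.5 Proof of Property (P.3)

We give the algorithm two discrete oracles. Each XORs its answer into a register.

- A *move query* at $(v,i)$ returns $(w,\ g_ws^{\sigma(e)}g_v^{-1})$, where $e$ is the base edge of colour $i$ from $v$, and $w$ is its other end. It does nothing if there is no such edge.
- A *status query* at $(v,a)\in\mathsf V\times[N]$ returns $\operatorname{st}(g_v^{-1}a)$. Here $\operatorname{st}$ equals *far* on $\iota(H_{\rm far})$, *near* on the rest of $\iota(H)$, and *absent* elsewhere. The answer *absent* is encoded by zero.

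The permutation returned by a move query sends the label of each maze vertex over $v$ to the label of its neighbour over $w$.

Suppose $x\in\mathbb R^{d_0}$ is at distance less than $2$ from the path of an edge. Then one of the two halves of $x$ rounds coordinatewise to the code of an endpoint of that edge. So $O(k)$ discrete queries determine $\varrho_1$ and $\varrho_2$ near $x$: round both halves, list the neighbours of the two labels, and read all their statuses. Repeating these queries erases the answers. Similarly, if $x\in\mathsf S$, then one of its two rounded halves has status *far*.

Conditioning on regularity at most doubles a probability. Hence (P.3) follows from the next lemma, in which the permutations are not conditioned.

**Lemma 10 (crossing the maze).** *Consider an algorithm making $Q\le n^2$ discrete queries, whose types are fixed in advance. Suppose the last one is a status query into a fresh register. Then that register reads* far *with probability $O\big(Q^2(\theta+e^{-n^2/(2Q)})\big)$.*

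We recall the compressed permutation oracle. A *database* is a partial injection $D$ on $[N]$, and the databases form an orthonormal basis of an auxiliary register. For $x\notin\operatorname{dom}D$, let $|+_{x,D}\rangle$ be the uniform superposition of the databases $D\cup\{(x,y)\}$ with $y\notin\operatorname{im}D$. Let $\mathsf C_x$ exchange $|D\rangle$ with $|+_{x,D}\rangle$ for every such $D$, and fix the orthogonal complement of these vectors.

A compressed query at $x$ applies $\mathsf C_x$, then XORs $D(x)$ into the answer register if it is defined, and then applies $\mathsf C_x$ again. Inverse queries are defined in the same way using $D^{-1}$. The database is initially empty.

**Theorem 11 (Carolan, 2025).** *Let $N$ be a power of $4$, and consider an algorithm making $q$ forward or inverse queries to a uniform permutation of $[N]$. Replacing the permutation by the compressed oracle changes its acceptance probability by $O(q^3/N^{1/4})$.*

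Any bound of the form $\operatorname{poly}(q)/N^{c}$ would serve equally well, after enlarging $N$.

*Proof of Lemma 10.* The plan is to compare the algorithm with a reference run that does not involve $\sigma$ or $\iota$ and never sees the answer *far*.

**Step 1: the two runs.** Implement a move query by computing $w$ with a query to $p_i^{\pm1}$, writing the answer if $w\neq0$, and erasing $w$. A query is switched off by placing its answer register in the uniform superposition, on which both the true and the compressed oracle act trivially. This allows control on $i$.

Replace the $k+1$ permutations by compressed oracles, one at a time. By Theorem 11, the total error is $O(kQ^3/N^{1/4})=O(\theta)$. A joint database $D$ now describes a coloured graph on $\mathsf V$, in which pairs containing $0$ are ignored. The two middle copies of $\mathsf C$ cancel, so a move query at $(v,i)$ becomes $\mathsf C\,O\,\mathsf C$. Here $\mathsf C$ acts on the entry $(v,i)$, and $O$ writes the answer for the colour-$i$ edge of $D$ at $v$, if there is one.

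Keep $g$ in the register $\mathcal G=L^2(\Gamma^{\mathsf V\setminus\mathsf E})$, with the uniform probability measure, starting from the constant function $1$. This does not change any outcome probability. For fixed $(\sigma,\iota)$, let $\Psi_t$ be the joint state after $t$ queries.

The reference state $\Psi_t^0$ is defined by two changes. The operator $O$ is replaced by $O^0$, in which all increments are zero. The function $\operatorname{st}$ is replaced by $\operatorname{st}^0$, which equals *near* on $H_{\rm in}$ and *absent* elsewhere. The states $\Psi^0_t$ do not depend on $(\sigma,\iota)$.

Write $\mathcal G=\bigoplus_S\mathcal G_S$, where $\mathcal G_S$ consists of the functions that depend only on $(g_v)_{v\in S}$ and have mean zero in each of these variables. Each query adds at most one database entry and multiplies by a function of at most two of the $g_v$. So throughout the reference run, including inside a query, only components with $|D|\le Q$ and $|S|\le2Q$ occur.

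**Step 2: absorbing the signs into the labels.** For a database $D$, let
$$\mathcal T_D=\big\{\omega\in\Gamma^{\mathsf V}:\ \omega_v=\mathrm{id}\text{ on }\mathsf E,\quad\omega_w=s^{\sigma(e)}\omega_v\text{ for each edge }e\text{ of }D\text{ from }v\text{ to }w\big\}.$$
Define
$$(\Theta_Df)(g)=\mathbb E_{\omega\sim\operatorname{unif}(\mathcal T_D)}\,f(g\omega),$$
with coordinatewise multiplication, and put $\Theta_D=0$ if $\mathcal T_D$ is empty. Each $\Theta_D$ is a contraction and preserves every $\mathcal G_S$.

Let $\Theta=\sum_D|D\rangle\langle D|\otimes\Theta_D$. It commutes with the algorithm's own operations, and $\Theta\Psi_0^0=\Psi_0$. For an edge $e$ of $D$ from $v$ to $w$ and $\omega\in\mathcal T_D$,
$$(g_w\omega_w)(g_v\omega_v)^{-1}=g_ws^{\sigma(e)}g_v^{-1}.$$
Hence $O\Theta=\Theta O^0$ exactly. We will show that $\Psi_t$ stays close to $\Theta\Psi^0_t$.

**Step 3: move queries.** By the last identity,
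$$\mathsf CO\mathsf C\,\Theta-\Theta\,\mathsf CO^0\mathsf C=\mathsf CO\,[\mathsf C,\Theta]+[\mathsf C,\Theta]\,O^0\mathsf C.\tag{13}$$
Fix $(v,i)$, a database $D$ with $|D|\le Q$ and no entry at $(v,i)$, and a set $S$ with $|S|\le2Q$. Let $D_w$ be the extension of $D$ that matches $v$ with $w$ in colour $i$. The spaces
$$\operatorname{span}\{|D\rangle,\ |D_w\rangle:w\text{ available}\}\otimes\mathcal G_S$$
are mutually orthogonal, and each is invariant under $\mathsf C$ and $\Theta$. It suffices to bound the commutator on one of them.

Call $w$ *exceptional* if it lies in $\mathsf E$, in $S$, or on an edge of $D$. There are at most $|\mathsf E|+4Q\lesssim\theta N$ such values. Suppose $w$ is not exceptional. If $w=0$, no constraint is added. Otherwise the new constraint only determines $\omega_w$, which was previously free and on which functions in $\mathcal G_S$ do not depend. In both cases $\Theta_{D_w}=\Theta_D$ on $\mathcal G_S$.

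On our space we can therefore write $\Theta=I\otimes\Theta_D+\Xi$, where $\|\Xi\|\le2$ and $\Xi$ is supported on the exceptional $|D_w\rangle$. Also $\mathsf C=I-|\phi\rangle\langle\phi|$, where $|\phi\rangle=|D\rangle-|+\rangle$ has norm $\sqrt2$. The exceptional part of $|\phi\rangle$ has norm $O(\sqrt\theta)$, since at least $N-Q$ values of $w$ are available. It follows that
$$\|[\mathsf C,\Theta]\|=\big\|\,[\,|\phi\rangle\langle\phi|,\ \Xi\,]\,\big\|\lesssim\sqrt\theta .$$
So (13), applied to the reference state, has norm $O(\sqrt\theta)$.

**Step 4: status queries.** Let $U$ and $U^0$ be the true and reference status operators. Fix a query $(v,a)$ and a database $D$. Let $f$ be the corresponding component of the reference state. It is a vector-valued function of $g$ that does not depend on $(\sigma,\iota)$. We claim that
$$\mathbb E_{\sigma,\iota}\|U\Theta_Df-\Theta_DU^0f\|^2\lesssim\Big(e^{-n^2/(2Q)}+\frac nN\Big)\|f\|^2.\tag{14}$$
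Outcomes for which $\mathcal T_D$ is empty contribute zero.

First suppose that $v$ is connected to $\mathsf E$ in $D$. Fix a simple path from $\mathsf E$ to $v$, and let $\Sigma$ be the sum of its increments. This is a sum of at most $Q$ independent uniform signs, and $\omega_v=s^\Sigma$ for all $\omega\in\mathcal T_D$. Thus $U\Theta_D=\Theta_D\widetilde U$, where $\widetilde U$ answers $\operatorname{st}(s^\Sigma g_v^{-1}a)$.

Fix $g$ and let $y=g_v^{-1}a$. The answers $\operatorname{st}(s^\Sigma y)$ and $\operatorname{st}^0(y)$ can differ in only two ways.

- If $y\in H_{\rm in}$, they differ only if $|\Sigma|>n$. By Hoeffding's inequality, this has probability at most $2e^{-n^2/(2Q)}$.
- If $y\notin H_{\rm in}$, they differ only if $y\in\iota(H)$. This has probability $3n/(N-n)$.

Integrating against $|f(g)|^2$ and using $\|\Theta_D\|\le1$ proves (14) in this case.

Now suppose that $v$ is not connected to $\mathsf E$. The set $\mathcal T_D$ is invariant under multiplying all $\omega_w$ in the component of $v$ on the right by a common element. So $\omega_v$ is uniform on $\Gamma$.

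For $Y\subset[N]$, let $\Pi_Y$ denote multiplication by $1\{g_v^{-1}a\in Y\}$. Jensen's inequality and the substitution $g\mapsto g\omega^{-1}$ give $\|\Pi_Y\Theta_D\|^2\le|Y|/N$. Cauchy–Schwarz in $\omega$ gives $\|\Theta_D\Pi_Y\|^2\le|Y|/N$. Since
$$U-I=(U-I)\,\Pi_{\iota(H)},\qquad U^0-I=\Pi_{H_{\rm in}}(U^0-I),$$
both terms in (14) are within $O(\sqrt{n/N})\|f\|$ of $\Theta_Df$. This proves (14). Different triples $(v,a,D)$ give orthogonal components, so the same bound holds for the whole reference state.

**Step 5: conclusion.** We have $n/N\le\theta$. Telescoping over the queries and applying Minkowski's inequality gives
$$\big(\mathbb E_{\sigma,\iota}\|\Psi_Q-\Theta\Psi_Q^0\|^2\big)^{1/2}\lesssim Q\,\big(\theta+e^{-n^2/(2Q)}\big)^{1/2}.$$
The last answer in $\Psi_Q^0$ is never *far*, and $\Theta$ does not act on the answer register. So the probability of that answer in $\Psi_Q$ is at most the square of the left side. Adding the $O(\theta)$ error from Step 1 proves Lemma 10, and with it Lemma 9. ∎

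**Remark 12 (classical warm samples).** Take $W=M$. Define $\nu$ like $\varrho_1$, using only the edges of colours $1,\dots,k$ in the layers $H_{\rm in}$. These form at least a fifth of all edges, so $\nu\le30\pi$. The lower bound of Theorem 7 remains valid if each query also returns an independent sample from $\nu$.

To see this, draw $Q$ independent uniform vertices of $\mathsf L$ in advance and reveal their permutations $g_v$. A move query at one of them, with a uniform colour in $\{1,\dots,k\}$ and a uniform height in $H_{\rm in}$, yields a sample from $\nu$. It fails only if the edge is missing, which has probability $1/(N-1)$. The proof of Lemma 10 uses only that $g_v$ is fixed on $\mathsf E$ and that $|\mathsf E|\lesssim\theta N$. It therefore applies with these $Q$ vertices added to $\mathsf E$.
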